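\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Expurgation and the Minimum Distance of\\
Uniformly Random CSS LDPC Codes\\
Built from Permutation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly random commuting pair of full $J\times L$ arrays of permutation matrices defines a CSS code whose distance is two with high probability, because its columns repeat.
We study what remains after such samples are discarded, for fixed $J\ge3$, fixed even $L>2J$, and block length $n\to\infty$.
For even $D$ with $4\le D\le L$, we show that both check kernels have minimum weight at least $D$ with probability $\exp\{-(J(1-2/D)+O(D))\,n\log n\}$, where the implied constant is absolute.
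If $J\ge D^3$, then conditionally on this event the quantum distance is exactly $D$ with high probability.
If also $L\ge D^2J$, the same holds conditionally on the quantum distance being at least $D$.
For all but finitely many degree pairs $(J,L)$, the distance stays bounded with high probability after all samples with repeated columns are removed.
The upper bounds on the number of codes come from reconstructing a matrix pair from few of its entries, and the lower bound comes from covers of surfaces.
\end{abstract}

\section{Introduction: the distance of an expurgated CSS code}

In the classical theory of low-density parity-check (LDPC) codes, an ensemble can be improved by expurgation, that is, by discarding the samples that contain low-weight codewords~\cite{Gallager}.
A Calderbank--Shor--Steane (CSS) code needs two check matrices that commute~\cite{CS,Steane}.
Sparse CSS codes of positive rate and linear distance exist~\cite{PK,LZ}, but uniform sampling does not produce them in the permutation model.
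Kasai considered the uniform law on commuting pairs of full $J\times L$ arrays of permutation matrices, with $J\ge3$ and even $L>2J$.
He proved that the distance $d_n$ satisfies $\Pr\{d_n\ge\delta n\}\to0$ for every $\delta>0$, and in fact that $d_n=2$ with high probability~\cite[Theorem~4.1 and App.~B]{Kasai}.
Both of his proofs rest on equal columns, a defect that is easy to detect and reject.
How rare are the samples without short logical operators, and do those samples typically have linear distance?

Theorem~\ref{thm:rate} addresses the first question.
For even $4\le D\le L$, the probability that neither check kernel contains a nonzero vector of weight below $D$ is $\exp\{-I\,n\log n\}$, where for large $n$
\[
 J(1-2/D)-2D+5\le I\le J(1-2/D)+\tfrac12 .
\]
The width of this interval does not depend on the degrees.
For the event $d_n\ge\delta n$ we obtain $I\ge J-4\sqrt J-J^2/L$.
No nonempty event has $I>J+\frac12+o(1)$, so this bound is optimal to first order as $J$ and $L/J$ grow, unless the event is empty.
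For comparison, the estimates in~\cite[Lemma~A.5 and App.~B]{Kasai} yield $I\ge(1-2J/L)/(2J+2)-o(1)$, which tends to zero as $J$ grows.

Theorem~\ref{thm:main} gives a negative answer to the second question in the following ranges.
If $J\ge D^3$, a uniform sample among the pairs with no nonzero kernel vector of weight below $D$ has distance exactly $D$ with high probability.
If also $L\ge D^2J$, it suffices to condition on $d_n\ge D$.
For $D=4$ the conditioning just forbids equal columns.
In that case the distance remains bounded for every $J\ge3$, provided that $L\ge4J+4$, or that $4\mid L$ and $L\ge2J+4$.
These statements concern events of vanishing probability, on which the results of~\cite{Kasai} give no information.

Approximate counting of sparse self-orthogonal matrices goes back to MacKay, Mitchison, and McFadden~\cite{MMM}.
Recent work generates sparse commuting checks by information-set decoding~\cite{Santini} or by local changes followed by repair~\cite{OK}, without a proof that the output is uniform.
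A structured random ensemble approaches the Gilbert--Varshamov bound~\cite{MSTW}.
Our results concern the uniform law and its conditionings, and do not restrict these constructions.

The closest earlier work is~\cite{Kasai}.
From it we take the model, the comparison of counts at the scale $n\log n$, the decomposition of checks into smaller kernel vectors, and a lower bound on the size of the ensemble.
Pairing the terms of each check product is also the basis of the pair-partition constructions; see~\cite{Lee}.
Bounding the number of permutation structures by the number of generators is standard in subgroup growth~\cite{LS}.
One of our upper bounds uses the surfaces associated with an edge-colored graph~\cite{Gagliardi,Gurau}; see~\cite{CP} for related counts of colored graphs.
Our lower bound starts from Euclidean and hyperbolic surface codes~\cite{Kitaev,FML}.
The main new ingredient is a reconstruction procedure in which each expensive step is paid for either by a kernel vector or by a drop in the dimension of a subspace.

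Section~\ref{sec:model} defines the ensemble and the expurgation events.
Section~\ref{sec:counts} states the counting bounds, and Section~\ref{sec:main} deduces the two theorems.
Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} proves the lower bound.

\section{The ensemble, CSS distance, and expurgation}
\label{sec:model}

\subsection{The uniform ensemble}
Throughout, $J\ge3$ and even $L>2J$ are fixed, $n=LP$, and $P\to\infty$.
Let $\mathcal G_P(J,L)$ be the set of pairs $(H_X,H_Z)$ of $J\times L$ arrays of $P\times P$ permutation matrices with $H_XH_Z^{\mathsf T}=0$ over $\mathbb F_2$.
Rows and columns are labeled, and $\Pr$ denotes the uniform law on this set.
``With high probability'' means with probability tending to one.
Logarithms are natural, $[r]=\{1,\dots,r\}$, and constants in $O(n)$ may depend on $J$ and $L$.

We identify a binary vector with its support in the set of $n$ column positions.
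The support of a row in block row $i$ of $H_X$ is an \emph{$X_i$-check}, and \emph{$Z_j$-checks} are defined likewise.
The checks of one block row partition the positions, and every check has exactly one position in each block column.

\subsection{Kernel vectors and logical operators}
The row spaces $S_X,S_Z$ of $H_X,H_Z$ are the stabilizer spaces.
The nontrivial logical operators are the vectors of $\ker H_Z\setminus S_X$ and of $\ker H_X\setminus S_Z$; they exist because $L>2J$.
Their least weight is the distance $d_n$.
Let $\omega_n$ be the least weight of a nonzero vector in $\ker H_X\cup\ker H_Z$.
Then $\omega_n\le d_n$, and $\omega_n\le L$ because checks are kernel vectors.
Expurgating both classical codes to minimum weight $D$ means conditioning on $\omega_n\ge D$.

\begin{lemma}[Parity in block columns]
\label{lem:parity}
All kernel vectors have even weight.
A nonzero kernel vector that is a proper subset of a check, or that has weight two, is a nontrivial logical operator.
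In particular, the following are equivalent: $d_n\ge3$; $\omega_n\ge4$; neither matrix has two equal columns.
\end{lemma}
\begin{proof}
The rows of one block row sum to the all-ones vector, so kernel vectors have even weight.
A sum of $t$ rows has weight congruent to $t$ modulo two in every block column.
Hence a vector with weight one in some block column and weight zero in another is not a stabilizer.
This applies to a nonempty proper subset of a check.
It also applies to a kernel vector of weight two, since equal columns cannot lie in the same block column.
\end{proof}

\section{Bounds on the number of pairs with prescribed distance}
\label{sec:counts}

A family of subsets of $\mathcal G_P(J,L)$ has \emph{exponent at most} $\beta$ if its size is at most $\exp\{\beta n\log n+O(n)\}$.
It has \emph{exponent at least} $\beta$ if its size is at least $\exp\{\beta n\log n-O(n)\}$ for all large $P$.
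Put
\[
 \kappa_D:=\frac{\lfloor L/D\rfloor}{L},\qquad \theta:=J-\frac1{J-1}.
\]

\subsection{Two upper bounds}
The first bound is useful for small $J$.
The second has an error term that does not grow with $J$.

\begin{lemma}[An upper bound for all column weights]
\label{lem:upper1}
For even $2\le D\le L$, the set $\{d_n\ge D\}$ has exponent at most
$J+\frac12-\theta(\frac12-\kappa_D)$.
\end{lemma}

\begin{lemma}[An upper bound with error independent of the degrees]
\label{lem:upper2}
Let $D$ be even with $4\le D\le L$.
The set of pairs such that $d_n\ge D$ and every nonzero vector of $S_Z$ has weight at least $D-2$ has exponent at most
\begin{equation}
 2D-5+\frac{2J-1}{D}.
 \label{eq:upper2}
\end{equation}
The whole set $\{d_n\ge D\}$ has exponent at most~\eqref{eq:upper2} plus $J^2/L$.
\end{lemma}

The proofs are in Appendices~\ref{app:upper1} and~\ref{app:upper2}.
By Lemma~\ref{lem:parity}, the condition on $S_Z$ is automatic for $D\le6$.

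\subsection{A lower bound and the size of the ensemble}

\begin{lemma}[A lower bound for the expurgated ensemble]
\label{lem:lower}
For even $4\le D\le L$, the set $\{\omega_n\ge D\}$ has exponent at least
\[
 \beta_D:=2+2(J-2)\kappa_D .
\]
\end{lemma}

The proof is in Appendix~\ref{app:lower}.
In particular, all the events on which we condition are nonempty for large $P$.
Since $\kappa_D>1/D-1/L$ and $D\ge4$,
\begin{equation}
 \beta_D>1+\frac{2J}{D}-\frac{2J}{L}>\frac{2J}{D}.
 \label{eq:beta}
\end{equation}

Kasai's construction gives $|\mathcal G_P(J,L)|\ge(P!)^{JL+L/2}$~\cite[Lemma~A.2]{Kasai}.
Every pair has $d_n\ge2$, so Lemma~\ref{lem:upper1} with $D=2$ is a matching upper bound:
\begin{equation}
 |\mathcal G_P(J,L)|=\exp\{(J+\tfrac12)n\log n+O(n)\}.
 \label{eq:total}
\end{equation}

\section{Main theorems: absence of linear distance after expurgation}
\label{sec:main}

For an event $E$, define its rate $I_n(E)\in[0,\infty]$ by $\Pr(E)=\exp\{-I_n(E)\,n\log n\}$.

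\begin{theorem}[The probability of exceeding a given distance]
\label{thm:rate}
Fix $J\ge3$, even $L>2J$, and even $D$ with $4\le D\le L$.
\begin{enumerate}
\item[(a)] As $P\to\infty$,
\[
 \theta(\tfrac12-\kappa_D)-o(1)\le I_n(d_n\ge D)\le I_n(\omega_n\ge D)
 \le J-\tfrac32-2(J-2)\kappa_D+o(1).
\]
\item[(b)] For all large $P$,
\[
 J(1-2/D)-2D+5\le I_n(\omega_n\ge D)\le J(1-2/D)+\tfrac12 .
\]
The same bounds hold for $I_n(d_n\ge D)$ if $D\le6$.
For larger $D$ they hold for $I_n(d_n\ge D)$ with $J^2/L$ subtracted from the lower bound.
\item[(c)] For every fixed $\delta>0$ and all large $P$,
\[
 \Pr\{d_n\ge\delta n\}\le\exp\{-(J-4\sqrt J-J^2/L)\,n\log n\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Divide each count by~\eqref{eq:total}.
Lemmas~\ref{lem:upper1} and~\ref{lem:lower} give (a).
Lemma~\ref{lem:upper2} gives the lower bounds in (b), since $\omega_n\ge D$ implies its condition on $S_Z$.
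The upper bounds follow from Lemma~\ref{lem:lower} and~\eqref{eq:beta}.
The inequalities between exponents are strict, so the $o(1)$ terms are absorbed.

For (c), apply (b) to the least even $D\ge\max\{4,\sqrt J\}$.
This $D$ satisfies $D\le L$ and $2D+2J/D\le4\sqrt J+4$, and $\delta n\ge D$ for large $P$.
\end{proof}

Part (a) with $D=L$ gives $I_n(d_n\ge\delta n)\ge\theta(\frac12-\frac1L)-o(1)$, which is better than (c) for small $J$.
For $(J,L)=(3,12)$, it also places $I_n(d_n\ge3)$ between $5/8-o(1)$ and $1+o(1)$.
The rate obtained from~\cite{Kasai} for these degrees is $1/16$.

\begin{theorem}[Bounded distance in the expurgated ensembles]
\label{thm:main}
Fix $J\ge3$, even $L>2J$, and even $D\ge4$.
Each conclusion below holds with conditional probability $1-\exp\{-\Omega(n\log n)\}$.
\begin{enumerate}
\item[(a)] If $J\ge D^3$, then conditionally on $\omega_n\ge D$ we have $d_n=D$.
\item[(b)] If $J\ge D^3$ and $L\ge D^2J$, then conditionally on $d_n\ge D$ we have $d_n=D$.
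\item[(c)] Suppose that $L\ge4J+4$, or that $4\mid L$ and $L\ge2J+4$.
Conditionally on neither matrix having two equal columns, we have $d_n\le\min\{L/2,\,4J+2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lower}, the conditioning event has exponent at least $\beta_D$ in (a) and (b), and at least $\beta_4$ in (c).
It suffices to show that the pairs in it that violate the conclusion have a strictly smaller exponent.

In (a), these pairs satisfy $\omega_n\ge D$ and $d_n\ge D+2$, because $d_n$ is even.
Apply the first assertion of Lemma~\ref{lem:upper2} with $D+2\le L$ in place of $D$.
It bounds their exponent by $2D-1+2J/(D+2)$.
By~\eqref{eq:beta}, $\beta_D$ exceeds this by more than
\[
 g:=\frac{4J}{D(D+2)}-2D+2-\frac{2J}{L}.
\]
For $J\ge D^3$ the first term is at least $8D/3$, and $2J/L<1$, so $g>0$.

In (b), use the second assertion of Lemma~\ref{lem:upper2}.
Now $J^2/L\le J/D^2$ and $2J/L\le2/D^2$, so
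\[
 g-\frac{J^2}{L}\ge\frac{J(3D-2)}{D^2(D+2)}-2D+2-\frac2{D^2}
 \ge\frac{(D-2)^2}{D+2}-\frac2{D^2}>0 .
\]

In (c), let $D'$ be the least even integer greater than $\min\{L/2,4J+2\}$, and put $\kappa=\kappa_{D'}$.
Then $D'\le L$ and $\kappa\le\max\{1/L,\,1/(4J+4)\}$.
Set $\epsilon=0$ if $4\mid L$ and $\epsilon=1$ otherwise, so that $\beta_4=1+J/2-\epsilon(J-2)/L$.
The bound of Lemma~\ref{lem:upper1} for $\{d_n\ge D'\}$ is smaller than $\beta_4$ exactly when
\begin{equation}
 2(J^2-J-1)\kappa+\frac{2\epsilon(J-1)(J-2)}{L}<J-2 .
 \label{eq:condition}
\end{equation}
If $L\ge4J+4$, the left side is at most $(4J^2-8J+2)/(4J+4)$, which is less than $J-2$ for $J\ge3$.
In the remaining case $\epsilon=0$ and $\kappa=1/L$, so~\eqref{eq:condition} reads $2(J^2-J-1)<(J-2)L$.
This follows from $L\ge2J+4$ when $J\ge4$.
When $J=3$, the hypotheses force $L\ge12$, and it holds again.
\end{proof}

Parts (a) and (c) together show that removing repeated columns leaves a bounded distance for all but finitely many $(J,L)$.
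The pairs not covered have $J<64$ and $L<4J+4$, and they include $(3,8)$.
For $D\ge6$ and $J<D^3$, the theorem does not decide the conditional distance.
We also do not determine the exact rates in Theorem~\ref{thm:rate} for an individual $J$.

\appendix
\section{Combinatorial proofs of the upper bounds}
\label{app:upper}

\subsection{Pairings and reconstruction from seeds}
For a position $q$, let $x_i(q)\in[P]$ and $z_j(q)\in[P]$ be the indices of the $X_i$-check and the $Z_j$-check containing $q$.
These $2Jn$ \emph{entries} determine the matrix pair.

Commutation says that every $X_i$-check meets every $Z_j$-check in an even number of positions.
We can therefore choose fixed-point-free involutions $\tau_{ij}$ of the positions, for $i,j\in[J]$, such that $\tau_{ij}$ preserves $x_i$ and $z_j$.
Such a family is a \emph{pairing}, and $\{q,\tau_{ij}(q)\}$ is an \emph{edge of type} $(i,j)$.
Edges of different types are regarded as different.

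A connected component of the edges of types $(i,1),\dots,(i,J)$ lies in one $X_i$-check.
It is invariant under every $\tau_{ij}$, so it meets every $Z$-check evenly and belongs to $\ker H_Z$.
Lemma~\ref{lem:parity} gives the following fact and its analogue with $X$ and $Z$ exchanged:
\begin{equation}
 \text{if $d_n\ge D$ and $D\le L$, every such component has size at least $D$.}
 \label{eq:pieces}
\end{equation}
In that case there are at most $\kappa_Dn$ components for each $i$.

Fix a pair and a pairing.
Declare some entries, called \emph{seeds}, to be \emph{known}, and apply two rules repeatedly.
\begin{enumerate}
\item[(R1)] If an edge of type $(i,j)$ is known and $x_i$ is known at one end, then $x_i$ is known at the other end. The same holds for $z_j$.
\item[(R2)] An edge of type $(i,j)$ is known if $x_i$ is known at both ends, or $z_j$ is known at both ends, or its ends are joined by a path of known edges of types $(i,\cdot)$.
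\end{enumerate}
A seed set is \emph{complete} if every entry eventually becomes known.

\begin{lemma}[Counting by seeds]
\label{lem:seeds}
For fixed $\sigma>0$, the pairs that admit a pairing with a complete seed set of size at most $\sigma n$ have exponent at most $\sigma$.
\end{lemma}
\begin{proof}
Record the seed set, the values of the seeds, and the block column of $\tau_{ij}(q)$ for all $i,j,q$.
There are at most $2^{2Jn}P^{\sigma n}L^{J^2n}$ records.

Suppose two pairs, with their pairings, have the same record.
Follow the deductions in the first pair.
We claim that each known entry has the same value in the second pair, and that each known edge is an edge of the same type there.
Rule (R1) clearly preserves this claim.
Suppose (R2) is applied to $\{q,r\}$ of type $(i,j)$.
By induction, $q$ and $r$ lie in a common $X_i$-check or $Z_j$-check of the second pair.
The partner of $q$ in the second pairing lies in that check and in the block column of $r$.
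It therefore equals $r$.
Thus all entries agree and the two pairs coincide.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper1}}
\label{app:upper1}
Suppose $d_n\ge D$, put $\kappa=\kappa_D$, and choose any pairing.
For nonempty $A,B\subseteq[J]$, let $n\,c(A,B)$ be the number of components of the graph formed by the edges with types in $A\times B$.
Let $c_{a,b}$ be the average of $c(A,B)$ over $|A|=a$ and $|B|=b$, and put $p_k=(c_{1,k}+c_{k,1})/2$.

\paragraph{The first two block rows of each matrix.}
Consider the edges with types in $\{1,2\}^2$, and choose a root in each component.
Process the positions in decreasing order of distance from their root, determining $x_1,x_2,z_1,z_2$ at each position $q$.
An edge of type $(i,j)$ from $q$ to an earlier position makes each of $x_i(q),z_j(q)$ determine the other, by (R2) and (R1).

Let $e(q)$ be the number of such edges.
They define a subgraph of a four-cycle on the four entries at $q$.
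So $4-e(q)$ seeds suffice if $e(q)\le3$, and one suffices if $e(q)=4$.
The latter case occurs only at a root.
Since $\sum_qe(q)=2n$, we use at most $2n+n\,c(\{1,2\},\{1,2\})$ seeds.

\paragraph{The remaining block rows.}
If $z_j$ is known everywhere for all $j\in B$, then the edges with types in $\{i\}\times B$ are known.
Hence $n\,c(\{i\},B)$ seeds determine $x_i$ everywhere.
The symmetric statement holds for $z_j$.
Continue in the order $x_3,z_3,x_4,z_4,\dots$.
Average over all orderings of the block rows of each matrix and over the exchange of $X$ and $Z$.
Some choice then gives a complete seed set of size at most $\sigma n$, where
\[
 \sigma=2+c_{2,2}+\sum_{k=2}^{J-1}(p_k+p_{k+1}).
\]

\paragraph{Convexity.}
The number of components is a supermodular function of the edge set.
Thus $c_{a,b}$ is convex in each index separately.
By~\eqref{eq:pieces}, $c_{J,b}$ and $c_{a,J}$ are at most $\kappa$.
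Convexity gives $p_k+p_{J+2-k}\le p_2+\kappa$ for $2\le k\le J$.
It also gives $c_{2,2}\le((J-2)c_{1,2}+\kappa)/(J-1)$, and the same with $c_{2,1}$.
Therefore
\begin{equation}
 \sigma\le2+(J-2)(p_2+\kappa)+\frac{(J-2)p_2+\kappa}{J-1}.
 \label{eq:sigma}
\end{equation}

\paragraph{Euler characteristic.}
Fix $i$ and a cyclic order of $[J]$, and color each edge of type $(i,j)$ by $j$.
Attach a disc along every two-colored cycle whose colors are consecutive in the cyclic order, including cycles of length two.
The result is a closed surface with $n$ vertices, $Jn/2$ edges, and at most $\kappa n$ components.
Each component has Euler characteristic at most two, so there are at most $(J-2)n/2+2\kappa n$ discs.
Averaging over $i$ and the cyclic order gives $Jc_{1,2}\le(J-2)/2+2\kappa$.
The same holds for $c_{2,1}$, and hence for $p_2$.
Substitution in~\eqref{eq:sigma} yields
\[
 \sigma\le\frac{J+1}{2}+\frac1{2(J-1)}+\theta\kappa
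 =J+\tfrac12-\theta(\tfrac12-\kappa).
\]
Lemma~\ref{lem:seeds} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:upper2}}
\label{app:upper2}
Suppose $d_n\ge D$.
We determine $z_1,\dots,z_J$ in turn, and postpone seeding $x_i$ until one seed accounts for many entries.

\subsubsection{Choice of the pairing}
A \emph{$j$-cell in row $i$} is a component of the edges of types $(i,1),\dots,(i,j)$.
It has even size and lies in one $X_i$-check.
Cells in different rows are different objects, even if they are equal as sets.

Choose $\tau_{i1}$ arbitrarily, and define $\tau_{ij}$ for $j\ge2$ inductively.
In each intersection of a $(j-1)$-cell in row $i$ with a $Z_j$-check, pair off all positions except at most one.
Each intersection of an $X_i$-check with a $Z_j$-check has an even number of positions left, which we pair arbitrarily.

For a $(j-1)$-cell $u$ in row $i$, let $u^+$ be the $j$-cell in row $i$ containing it, and put
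$\partial u=\{q\in u:\tau_{ij}(q)\notin u\}$.
By construction, $\partial u$ meets each $Z_j$-check at most once.
Since $\tau_{ij}$ maps $\partial u$ injectively into $u^+\setminus u$,
\begin{equation}
 |\partial u|\le\min\{|u|,\ |u^+|-|u|\}.
 \label{eq:boundary}
\end{equation}

\subsubsection{The reconstruction}
After stage $j$, the following will hold:
\begin{itemize}
\item The entries $z_1,\dots,z_j$ are known everywhere. By (R2), so are all edges of types $(\cdot,1),\dots,(\cdot,j)$.
\item Each $j$-cell is \emph{marked} or \emph{unmarked}. On a marked cell in row $i$, the entry $x_i$ is known.
\item An unmarked $j$-cell has size less than $D$. For $j\ge2$ it is a union of $(j-1)$-cells that were unmarked after stage $j-1$.
\end{itemize}
In stage $1$, seed all $n$ entries $z_1(q)$.
The $1$-cells have size two and are left unmarked.

Consider stage $j\ge2$, and write ``cell'' for $(j-1)$-cell.
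An edge of type $(i,j)$ is \emph{settled} if its ends lie in the same cell of row $i$, or if both lie in marked cells of row $i$.
Settled edges are known by (R2).
The other edges of types $(\cdot,j)$ are \emph{open}.

A \emph{fragment} is a component of the graph on all positions formed by the settled edges of types $(\cdot,j)$.
A fragment lies in one $Z_j$-check, and one known value of $z_j$ on it determines all its values.
If $u$ is an unmarked cell, then $u\setminus\partial u$ is a disjoint union of settled edges.
A fragment $w$ meets $\partial u$ at most once, so
\begin{equation}
 |u\cap w|\text{ is odd}\iff w\cap\partial u\ne\emptyset .
 \label{eq:odd}
\end{equation}

\paragraph{Step 1.}
Seed one entry $z_j$ in every fragment that meets $\partial u$ for some unmarked cell $u$.
Call the other fragments \emph{free}.

\paragraph{Step 2.}
Form a graph $\Gamma$ whose vertices are the unmarked cells of all rows, the free fragments, and an extra vertex $*$.
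Let $\{q,r\}$ be an open edge of type $(i,j)$, with $q$ in the unmarked cell $u$ of row $i$.
Then $q\in\partial u$, so $z_j(q)$ is known after Step~1.
There are three cases.
\begin{enumerate}
\item[(i)] If $r$ lies in an unmarked cell $u'$ of row $i$, join $u$ to $u'$.
Here $z_j(r)$ is known, so the edge is known, and $x_i$ on either cell determines $x_i$ on the other.
\item[(ii)] If $r$ lies in a marked cell of row $i$ and its fragment is not free, join $u$ to $*$.
The edge and $x_i(r)$ are known, so $x_i$ becomes known on $u$.
\item[(iii)] If $r$ lies in a marked cell of row $i$ and in a free fragment $w$, join $u$ to $w$.
Here $x_i(r)$ and $z_j(q)$ are known.
By (R2) and (R1), each of $x_i(q)$ and $z_j(r)$ determines the other.
\end{enumerate}
Thus all cells and fragments in the component of $*$ become known, and one seed suffices for any other component.
A component containing neither $*$ nor a fragment consists of the cells of a single $j$-cell.
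If that $j$-cell has size less than $D$, leave it unseeded and unmarked.
Put one seed in every other component not containing $*$, and mark all other $j$-cells.
The three properties now hold after stage $j$.

By~\eqref{eq:pieces}, every $J$-cell has size at least $D$ and is therefore marked.
Hence the seed set is complete.

\subsubsection{Counting the seeds of Step 2}
The \emph{weight} of a component of $\Gamma$ is the sum of the sizes of its cells and fragments.
Each entry $x_i(q)$, and each entry $z_j(q)$ with $j\ge2$, is counted in at most one seeded component during the whole procedure.
The seeded components therefore have total weight at most $(2J-1)n$.
Those without fragments have weight at least $D$.

Consider a seeded component that contains a fragment, and let $W$ be the union of its fragments.
We claim that $W\in\ker H_X$.
Fix $i$, and let $U$ be the union of the cells of row $i$ in the component.
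Let $W^\circ$ be the set of positions of $W$ on open edges of type $(i,j)$.
Let $U^\circ$ be the set of $q\in U$ for which $\tau_{ij}(q)$ lies in a marked cell of row $i$.

A position of $W^\circ$ lies in a marked cell of row $i$, since otherwise its fragment would not be free.
By (iii), its partner belongs to $U^\circ$.
Conversely, case (ii) does not occur in this component, so the partner of a position of $U^\circ$ belongs to $W^\circ$.
Thus $\tau_{ij}$ is a bijection between $W^\circ$ and $U^\circ$.
The sets $W\setminus W^\circ$ and $U\setminus U^\circ$ are $\tau_{ij}$-invariant, the latter by (i).
For every $X_i$-check $x$, it follows that
\[
 |W\cap x|\equiv|W^\circ\cap x|=|U^\circ\cap x|\equiv|U\cap x|\equiv0\pmod2 .
\]
The last congruence holds because each cell of row $i$ has even size and lies in one $X_i$-check.
This proves the claim.

If the component has no cell, then $W$ is a single fragment and lies in a check, so $|W|\ge D$ by Lemma~\ref{lem:parity}.
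Otherwise the component has weight at least $|W|+2$.
Its weight is then at least $D$ unless $W\in S_Z$ and $|W|<D-2$.
Under the first hypothesis of Lemma~\ref{lem:upper2}, this exception cannot occur.
In general, the exceptional sets $W$ of one stage are disjoint nonzero vectors of $S_Z$, so there are at most $\dim S_Z\le Jn/L$ of them.

Step~2 therefore uses at most $(2J-1)n/D$ seeds in total under the first hypothesis.
Without it, at most $J^2n/L$ further seeds are used.

\subsubsection{Counting the seeds of Step 1}
For $t\in\{2,4,\dots,D-2\}$, let $V_j^t\subseteq\mathbb F_2^n$ be the span of the unmarked $j$-cells of size at most $t$, taken over all rows.
The third property of the reconstruction gives $V_j^t\subseteq V_{j-1}^t$.

In stage $j$, list the unmarked $(j-1)$-cells $u$ in nondecreasing order of $|u^+|$.
Call $u$ \emph{selected} if $\partial u$ meets a fragment that meets $\partial u'$ for no earlier $u'$, and choose one such fragment $w(u)$.
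Step~1 uses at most $\sum_{u\text{ selected}}|\partial u|$ seeds.
By~\eqref{eq:odd}, $w(u)$ meets $u$ oddly and meets every earlier cell evenly.

Let $R_j^t$ be the set of selected cells with $|u|\le t<|u^+|$.
An unmarked $j$-cell of size at most $t$ is a disjoint union of listed cells $u'$ with $|(u')^+|\le t$.
These precede every $u\in R_j^t$, so each such $w(u)$ is orthogonal to $V_j^t$.
The matrix $(|u'\cap w(u)|\bmod2)$, indexed by $u',u\in R_j^t$, is triangular with ones on the diagonal.
Hence the cells of $R_j^t$ are linearly independent in $V_{j-1}^t/V_j^t$, and
\begin{equation}
 \sum_{j=2}^J|R_j^t|\le\sum_{j=2}^J\bigl(\dim V_{j-1}^t-\dim V_j^t\bigr)\le n .
 \label{eq:telescoping}
\end{equation}

Put $\gamma_t=2$ for $t<D-2$ and $\gamma_{D-2}=D-2$.
For a selected cell $u$, consider the sum of $\gamma_t$ over those $t$ with $u\in R_j^t$.
It equals $|u^+|-|u|$ if $|u^+|\le D-2$, and otherwise it is at least $D-2\ge|u|$.
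By~\eqref{eq:boundary}, it is at least $|\partial u|$ in both cases.
So~\eqref{eq:telescoping} bounds the total number of Step~1 seeds by $n\sum_t\gamma_t=(2D-6)n$.

Adding the $n$ seeds of stage $1$ and the seeds of Step~2, and applying Lemma~\ref{lem:seeds}, proves Lemma~\ref{lem:upper2}.\qed

\section{A lower bound from covers of surfaces}
\label{app:lower}

We prove Lemma~\ref{lem:lower} using two known facts.
\begin{itemize}
\item A free product of free groups and fundamental groups of closed orientable surfaces is residually a finite $p$-group for every prime $p$.
That is, any finite set of nonidentity elements is avoided by a normal subgroup of $p$-power index.
Indeed, orientable surface groups are residually free~\cite{Baumslag}, free groups are residually $p$~\cite{Iwasawa}, and the latter property passes to free products~\cite{Gruenberg}.
\item For a connected closed orientable surface $\Sigma$ of Euler characteristic $\chi$ and a finite group $G$, the Frobenius--Mednykh formula~\cite{Snyder} states that
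$|\operatorname{Hom}(\pi_1\Sigma,G)|=|G|^{1-\chi}\sum_\rho(\dim\rho)^{\chi}$, summed over the irreducible complex representations.
In particular, this number is at least $|G|^{1-\chi}$.
\end{itemize}

\subsection{The base complex}
Put $k=\lfloor L/D\rfloor$, and divide the block columns into $k$ groups of even sizes $\ell_1,\dots,\ell_k\ge D$.
For a group of size $\ell=\ell_a$, join two vertices by $\ell$ edges, and give the edges the same cyclic order at both vertices.
Since $\ell$ is even, this defines a closed orientable surface $\Sigma_a$ with two faces, each containing every edge once.
Its universal cover is the Euclidean or hyperbolic plane, tiled by regular $\ell$-gons with angles $2\pi/\ell$.

Every cycle in this tiling has length at least $\ell$.
Indeed, a cycle of length $h$ encloses at least one tile, and its interior angles are at least $2\pi/\ell$.
The Gauss--Bonnet formula gives $(h-2)\pi-2\pi h/\ell\ge(\ell-4)\pi$, which is $h\ge\ell$.
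The same holds for the dual tiling, which has the same type.

Regard the vertices as $X$-checks, the face centers as $Z$-checks, and the edge midpoints as positions.
Call all of these \emph{nodes}.
Join each midpoint to its two vertices and its two face centers.
The resulting Tanner graph cuts $\Sigma_a$ into quadrilaterals.
Let $Y$ be obtained from $\Sigma_1,\dots,\Sigma_k$ by identifying corresponding $X$-checks and corresponding $Z$-checks, so that four check nodes remain.

A degree-$P$ cover of $Y$, with the points over each node labeled by $[P]$, gives two $2\times L$ arrays of permutation matrices.
The quadrilaterals pair up the paths from a given $X$-check through a position to a given $Z$-check.
Hence the arrays commute, even when restricted to one group of block columns.

Each array is the incidence matrix of a multigraph, with checks as vertices and positions as edges.
Call the cover \emph{good} if neither multigraph has a cycle of length less than $D$.
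A nonzero kernel vector contains a cycle, so in a good cover it has weight at least $D$.
Covers and disjoint unions of good covers are good.

\subsection{Good covers of every large degree}
The group $\pi_1Y$ is the free product of the groups $\pi_1\Sigma_a$ and a free group.
The universal cover of $Y$ consists of tiled planes glued at points in a tree pattern.
Each of its cycles lies in a single plane, so it is good.

The two multigraphs of $Y$ have finitely many closed walks of length less than $D$.
For $p\in\{2,3\}$, choose a normal subgroup of $p$-power index $Q_p$ that avoids the nontrivial classes of these walks.
Let $Y_p$ be the corresponding cover.
A cycle of length less than $D$ in $Y_p$ would be null-homotopic, and so would lift to a cycle in the universal cover.
Thus $Y_p$ is good.

Every large $P$ can be written as $mQ_2+m'Q_3$ with $m\ge1$ and $0\le m'<Q_2$.
Take any degree-$m$ cover of $Y_2$ together with $m'$ fixed copies of $Y_3$.
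This is a good degree-$P$ cover of $Y$.

\subsection{Counting the resulting pairs}
Label the points over each node of $Y_2$ by $[m]$.
A degree-$m$ cover is then an assignment of permutations of $[m]$ to the Tanner edges of $Y_2$, with trivial product around each quadrilateral.
Different assignments give different matrices.

The complex $Y_2$ is a union of connected closed orientable surfaces that share no Tanner edges.
Consider one such surface $\Sigma$, with $V$ vertices, $E$ edges, and $F$ faces.
Its Tanner graph has $V+E+F$ nodes, and the permutations on a spanning tree are arbitrary.
The number of assignments on $\Sigma$ is therefore
\[
 (m!)^{V+E+F-1}\,|\operatorname{Hom}(\pi_1\Sigma,\mathfrak S_m)|
 \ge(m!)^{V+E+F-(V-E+F)}=(m!)^{2E}.
\]
The values of $E$ sum to $LQ_2$.
So there are at least $(m!)^{2LQ_2}=\exp\{2n\log n-O(n)\}$ choices for the first two block rows of both matrices.

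Finally, fill in block rows $3,\dots,J$ of each matrix.
In each of these block rows and each group of block columns, copy the first block row of that matrix and permute its $P$ rows arbitrarily.
Commutation holds within each group and is unaffected by these permutations.
Adding rows can only shrink the kernels, so the resulting pair has $\omega_n\ge D$.
This step has $(P!)^{2(J-2)k}$ distinct outcomes.
The total exponent is at least $2+2(J-2)k/L=\beta_D$, which proves Lemma~\ref{lem:lower}.\qed

\end{document}
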